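# On Dual Witnesses and Arbitrarily Tight Error Bounds for Linear Programming Decoding of HDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic upper bound on the error probability of Linear Programming (LP) decoding over the additive white Gaussian noise channel. It is computed from the parity-check matrix alone, without the generators of the fundamental cone. For every matrix with row weights at least three, and at every signal-to-noise ratio, the bound can be brought within a factor $1+\varepsilon$ of the true error probability. For small $\varepsilon$ it is then strictly below the improved union bound of Gidon and Be'ery. For high-density matrices, with at most $n^2$ rows of weight proportional to the length $n$, a second version is tight up to a factor $1+\varepsilon$ and a shift of $O(\varepsilon)$ dB. For fixed $\varepsilon$ and fixed density, it takes a number of operations polynomial in $n$. In contrast, on Hamming codes the earlier bound needs superpolynomially many generators, and its gap in dB grows without limit.

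## I. Introduction

The error probability of Linear Programming (LP) decoding [2] over the Additive White Gaussian Noise (AWGN) channel is the Gaussian measure of a union of half-spaces. There is one half-space for each generator of the *fundamental cone* [3]. For High-Density Parity-Check (HDPC) codes, these half-spaces are numerous and overlap heavily. One matrix of the extended Golay code already has more than $2\cdot10^8$ generators, and its union bound is very loose [4].

Gidon and Be'ery [1] account for the overlaps through Hunter's spanning tree inequality [5]. Their main theorem, the *Improved LP Union Bound* (ILP-UB), takes time quadratic in the number of generators and has no tightness guarantee. They evaluate it on subsets of the generators, and suggest the third-order cherry tree bound [6] as a next step.

Other methods leave the same difficulties in place. Importance sampling for a union of half-spaces [7] needs the generator list and gives only a statistical estimate. Meka's deterministic scheme [8] also works from a list, and approximates an expected maximum rather than a tail probability. Analyses based on *dual witnesses* or local optimality [9], [10], [11] avoid the list, but they require expansion or large girth of a sparse Tanner graph.

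In this paper we construct the *Witness Tree Bound* (WTB). Let $P(s)$ be the error probability when the signal amplitude is $s$ times the noise standard deviation. For every matrix with row weights at least three, the WTB gives a number $B$ with
$$P(s)\le B\le(1+\varepsilon)P(s).$$
Now suppose that there are at most $n^2$ rows, each of weight at least a fixed fraction of $n$. Then a pruned version gives
$$P(s)\le B\le(1+\varepsilon)P((1-\varepsilon)s)$$
in polynomially many operations for fixed $\varepsilon$, uniformly over all Signal-to-Noise Ratios (SNRs). We know of no earlier deterministic polynomial-time bound with such a guarantee. We also exhibit HDPC families on which the ILP-UB, the cherry tree bound and their analogues of any fixed order lose an unbounded number of dB.

Several ingredients are known. The decomposition into boxes comes from network reliability [12], and the witnesses are chosen by the exponential weights rule [13]. Trading channel quality for slack in a witness appears in [14]. The limited contribution of heavy checks to a witness is used in [15], and reweighting violated constraints is familiar from Clarkson's algorithm [16]. Our contribution is to combine these ideas into a provably tight bound, and to show that a bounded number of branchings per path suffices for dense matrices.

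Sec. II fixes the notation and collects the probability inequalities. Sec. III characterizes the witnesses that we need. Sec. IV establishes the limitations of bounds that sum over generators. The WTB and the main theorem are in Sec. V. Sec. VI compares the bounds, and Sec. VII gives our conclusions.

## II. Preliminaries and Definitions

### A. LP Decoding

Let $H$ be an $m\times n$ parity-check matrix. Its rows $\mathbf h_1,\dots,\mathbf h_m$ are regarded as real vectors and have weights $d_1,\dots,d_m$. **Throughout the paper we assume $d\triangleq\min_c d_c\ge3$.** We measure density by
$$\kappa\triangleq \frac{n}{d-2},\qquad 1<\kappa\le n .$$
An HDPC family is one with bounded $\kappa$. We write $\mathbf e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. The standard Gaussian distribution function is $\Phi$, and $Q=1-\Phi$.

The *constraint vectors* of $H$ are the vectors $\mathbf e_j$ and the vectors $\mathbf h_c-2\mathbf e_i$ with $h_{ci}=1$. The fundamental cone $\mathcal K$ consists of the vectors whose inner product with every constraint vector is nonnegative [3]. Let $\mathcal G$ be its set of generators, one for each extreme ray, scaled to have coordinate sum one. Since $\mathbf 1$ is interior to $\mathcal K$, we have $|\mathcal G|\ge n\ge3$. By Farkas' lemma, the dual cone $\mathcal K^*$ is the set of nonnegative combinations of constraint vectors.

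We use binary phase-shift keying at code rate $R$ and may assume that the all-zeros word is sent [2]. After normalization, the received vector is
$$\mathbf y=s\mathbf 1+\mathbf z,\qquad s=\sqrt{2RE_b/N_0},$$
where $\mathbf z$ is standard Gaussian. Put $E_{\mathbf v}=\{\langle\mathbf v,\mathbf y\rangle<0\}$. Ties have probability zero, so the LP error probability is
$$P(s)=\Pr\Big\{\bigcup_{\mathbf v\in\mathcal G}E_{\mathbf v}\Big\}=\Pr\{\mathbf y\notin\mathcal K^*\}.\tag{1}$$
This defines a nonincreasing function for all real $s$. A vector $\boldsymbol\lambda\in\mathcal K^*$ with $\boldsymbol\lambda\le\mathbf y$ is a *dual witness*: it certifies that $\mathbf y\in\mathcal K^*$.

We need the following elementary estimates, in the spirit of [3], [17]:
$$Q((1+\kappa)s)\le P(s)\le1-\Phi(s)^n\le nQ(s),\tag{2}$$
$$1-P(s)\le2m\exp\big(-nQ(s)/(2\kappa)\big).\tag{3}$$
The lower bound in (2) is for $s\ge0$. It holds because $\mathbf e_1+\frac1{d-1}\sum_{j>1}\mathbf e_j$ lies in $\mathcal K$, has $\mathcal L_1$-norm at most $1+\kappa$, and has $\mathcal L_2$-norm at least one. The upper bounds hold for all real $s$, since $\mathbb R_+^n\subseteq\mathcal K^*$.

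For (3), choose in the support of each row two disjoint sets of size $\lfloor d/2\rfloor\ge n/(2\kappa)$. If each of these $2m$ sets contains a negative coordinate of $\mathbf y$, the indicator vector of the negative coordinates lies in $\mathcal K$, and decoding fails. A union bound over the sets gives (3).

### B. Probability Inequalities

An event is *increasing* if it is preserved when coordinates of $\mathbf y$ are raised, and *decreasing* if its complement is increasing. We use four published inequalities. The first three can be found in [18].

- **Harris.** If the coordinates are independent, two decreasing events are nonnegatively correlated. An increasing and a decreasing event are nonpositively correlated.
- **Hoeffding.** If $|Y|\le W$, then $\ln\mathbb Ee^{-\beta Y}\le-\beta\,\mathbb EY+\beta^2W^2/2$.
- **Bernstein.** Let $Y_j$ be independent and centered, with $|Y_j|\le M$ and total variance at most $\sigma^2$. For $t>0$, $\Pr\{\sum Y_j\ge t\}\le\exp(-t^2/(2\sigma^2+2Mt/3))$.
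- **Ehrhard [19].** If $\mathcal C$ is convex with nonempty interior and is not the whole space, then $\mathbf x\mapsto\Phi^{-1}(\Pr\{\mathbf x+\mathbf z\in\mathcal C\})$ is concave.

We also use the standard estimates
$$e^{-t^2-2}\le Q(t)\le\tfrac12e^{-t^2/2},\qquad Q(t+u)\le e^{-u^2/2}Q(t)\qquad(t,u\ge0),\tag{4}$$
$$-(\ln Q)'(t)\le1+\max(t,0)\qquad(t\in\mathbb R).\tag{5}$$

Finally, let $G$ be the distribution function of a unit-variance Gaussian conditioned on an interval. For $\delta>0$,
$$\begin{aligned}G(t)\ge\tfrac12&\ \Longrightarrow\ 1-G(t+\delta)\le e^{-\delta^2/2},\\ G(t)\le\tfrac12&\ \Longrightarrow\ G(t-\delta)\le e^{-\delta^2/2}G(t).\end{aligned}\tag{6}$$
To verify this, take mean zero and an interval $[l,u)$ of Gaussian measure $w$. The function $I=\Phi'\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Inside the interval,
$$\Phi(t)=wG(t)+\Phi(l)\cdot1+Q(u)\cdot0$$
is a convex combination. Hence $G'(t)=I(\Phi(t))/w\ge I(G(t))$, so $\Phi^{-1}\circ G$ has slope at least one. Now (4) gives (6) when both arguments are inside the interval. The other cases are trivial.

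## III. Dual Witness Characterization

In this section we show that witnesses may be drawn from a bounded polytope. We then describe a short search over that polytope.

**Definition 1.** Fix $s>0$, a margin $\delta>0$ and a tolerance $0<\eta\le1/4$. Put
$$U=s+\sqrt{\frac{2\ln(1/\eta)}n},\quad W=\kappa U,\quad N=1+\sum_cd_c,\quad \ell=\Big\lceil\frac{2W^2\ln N}{\delta^2}\Big\rceil.\tag{7}$$
Let $\mathcal A$ be the list of $N$ vectors consisting of $\mathbf 0$ and
$$\frac{nU}{d_c-2}(\mathbf h_c-2\mathbf e_i),\qquad h_{ci}=1 .$$
Their convex hull $\Lambda$ is the *witness polytope*. With $\beta=\delta/W^2$, define for $\mathbf x\in\mathbb R^n$
$$\boldsymbol\lambda(\mathbf x)=\frac{\sum_{\mathbf a\in\mathcal A}\mathbf a\,e^{-\beta\langle\mathbf a,\mathbf x\rangle}}{\sum_{\mathbf a\in\mathcal A}e^{-\beta\langle\mathbf a,\mathbf x\rangle}}\in\Lambda.\tag{8}$$

Note that $\Lambda\subseteq\mathcal K^*\cap[-W,W]^n$ and $4\le N\le mn+1$. Every nonzero member of $\mathcal A$ has coordinate sum $nU$.

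**Definition 2.** For $\Delta\ge0$, let $F_\Delta$ be the event that no $\boldsymbol\mu\in\Lambda$ satisfies $\boldsymbol\mu\le\mathbf y-\Delta\mathbf 1$. For $\boldsymbol\lambda\in\Lambda$ and a probability vector $\mathbf q$, let $X_\Delta(\boldsymbol\lambda,\mathbf q)$ be the event that some $\boldsymbol\mu\in\Lambda$ satisfies both
$$\boldsymbol\mu\le\mathbf y-\Delta\mathbf 1\qquad\text{and}\qquad\langle\mathbf q,\boldsymbol\lambda-\boldsymbol\mu\rangle\le\delta .$$

The event $F_\Delta$ is decreasing and $X_\Delta(\boldsymbol\lambda,\mathbf q)$ is increasing. Directly from the definition,
$$X_\Delta(\boldsymbol\lambda,\mathbf e_j)\subseteq\{y_j\ge\lambda_j+\Delta-\delta\}.\tag{9}$$

**Theorem 3.** *For every $\Delta\ge0$,*
$$\Pr\{F_\Delta\}\le\frac{P(s-\Delta)}{1-\eta/2}.$$

*Proof.* The event $T=\{\sum_jy_j\le nU\}$ is decreasing, and $\Pr\{T\}\ge1-\eta/2$ by (4). Suppose that $T$ holds and $\mathbf y-\Delta\mathbf 1\in\mathcal K^*$. Then $\mathbf y-\Delta\mathbf 1\ge\boldsymbol\mu$ for some nonnegative combination $\boldsymbol\mu$ of the nonzero members of $\mathcal A$. Summing coordinates shows that the coefficients add up to at most one. Thus $\boldsymbol\mu\in\Lambda$, and $F_\Delta$ does not occur.

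It follows that $\Pr\{F_\Delta\cap T\}\le P(s-\Delta)$. Harris' inequality gives $\Pr\{F_\Delta\}\Pr\{T\}\le\Pr\{F_\Delta\cap T\}$. ∎

The next statement is the regret bound for exponential weights [13], in the form that we need.

**Theorem 4.** *Let $\mathbf q_1,\dots,\mathbf q_\ell$ be probability vectors and let $\boldsymbol\lambda_\nu=\boldsymbol\lambda(\mathbf q_1+\dots+\mathbf q_{\nu-1})$. For every $\Delta\ge0$,*
$$F_\Delta^{\,c}\subseteq\bigcup_{\nu=1}^{\ell}X_\Delta(\boldsymbol\lambda_\nu,\mathbf q_\nu).$$

*Proof.* Put $Z_\nu=\sum_{\mathbf a}\exp(-\beta\langle\mathbf a,\mathbf q_1+\dots+\mathbf q_\nu\rangle)$, so that $Z_0=N$. Since $|\langle\mathbf a,\mathbf q_\nu\rangle|\le W$, Hoeffding's inequality gives
$$\ln(Z_\nu/Z_{\nu-1})\le-\beta\langle\boldsymbol\lambda_\nu,\mathbf q_\nu\rangle+\beta^2W^2/2 .$$
Sum over $\nu$ and bound $Z_\ell$ from below by a single term. For each $\mathbf a\in\mathcal A$ this yields
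$$\sum_{\nu=1}^\ell\langle\mathbf q_\nu,\boldsymbol\lambda_\nu-\mathbf a\rangle\le\frac{\ln N}\beta+\frac{\ell\beta W^2}2\le\ell\delta .$$
By averaging, the same holds for every $\boldsymbol\mu\in\Lambda$ in place of $\mathbf a$. Hence $\langle\mathbf q_\nu,\boldsymbol\lambda_\nu-\boldsymbol\mu\rangle\le\delta$ for some $\nu$. On $F_\Delta^{\,c}$, apply this to a vector $\boldsymbol\mu\in\Lambda$ with $\boldsymbol\mu\le\mathbf y-\Delta\mathbf 1$. ∎

## IV. The Problem of Summing over the Generators

We now ask whether exact intersection probabilities, or intersections of higher order, could make the ILP-UB tight.

**Definition 5.** Order the generators, and assign to each $\mathbf v$ a set $J(\mathbf v)$ of at most $r-1$ earlier generators. The quantity
$$\sum_{\mathbf v\in\mathcal G}\Pr\Big\{E_{\mathbf v}\setminus\bigcup_{\mathbf v'\in J(\mathbf v)}E_{\mathbf v'}\Big\}\tag{10}$$
is a *sequential bound of order $r$* on $P(s)$.

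The union bound has order one, Hunter's bound has order two, and the cherry tree bound has order three. The ILP-UB replaces each subtracted intersection probability in Hunter's bound by a lower estimate, and then optimizes the spanning tree [1]. It is therefore at least Hunter's bound for some spanning tree.

In particular, for every $s>0$,
$$\text{ILP-UB}(s)>P(s).\tag{11}$$
Indeed, Hunter's bound is the expected number of components of the forest induced by those $\mathbf v$ for which $E_{\mathbf v}$ occurs. The tree contains a path $\mathbf v_1,\mathbf v_2,\mathbf v_3$, and $\mathbf v_2$ is not in the cone spanned by $\mathbf v_1,\mathbf v_3$. By Farkas' lemma and a small shift along $-\mathbf 1$, there is a nonempty open set on which $E_{\mathbf v_1}$ and $E_{\mathbf v_3}$ occur but $E_{\mathbf v_2}$ does not. On that set the forest has at least two components, which proves (11).

The loss can be far larger than (11) suggests.

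**Definition 6.** Let column $o$ of $H$ have weight one. A set $C=\{c_1,\dots,c_k\}$ of $k\ge3$ other positions is a *chain at $o$* if:

1. the row containing $o$ contains $C$;
2. for each $i<k$, some row meets $C$ exactly in $\{c_i,c_{i+1}\}$;
3. no row meets $C$ in exactly one position.

**Theorem 7.** *If $H$ has $L$ distinct chains at $o$, then $|\mathcal G|\ge L$. Moreover, for $s>0$, every sequential bound of order $r$ is at least*
$$L\,(16n^5)^{-r}e^{-2(s+1)^2}.$$

*Proof.* Fix a chain $C$ and put $\mathbf v=\frac12\mathbf e_o+\frac1{2k}\sum_{j\in C}\mathbf e_j$. Conditions 1 and 3 give $\mathbf v\in\mathcal K$. Let
$$\mathbf f=\mathbf 1-2\mathbf e_o+\sum_{j\notin C\cup\{o\}}\mathbf e_j,$$
so that $\langle\mathbf f,\mathbf v\rangle=0$.

Take any $\mathbf v'\in\mathcal K$ with coordinate sum one. Let $\xi_1$ be its mass outside $C\cup\{o\}$, and let $\xi_2=1-2v'_o$. The row containing $o$ shows that $\xi_2\ge0$. Put $\xi=\xi_1+\xi_2=\langle\mathbf f,\mathbf v'\rangle$.

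The rows in condition 2 avoid $o$, so $|v'_{c_i}-v'_{c_{i+1}}|\le\xi_1$. The mass of $\mathbf v'$ on $C$ is $\frac12+\frac{\xi_2}2-\xi_1$. Hence $|v'_{c_i}-\frac1{2k}|\le(k-1)\xi+\xi/k$, and
$$\|\mathbf v'-\mathbf v\|_1\le(k^2-k+2)\xi\le k^2\langle\mathbf f,\mathbf v'\rangle.\tag{12}$$
Thus $\mathbf v$ is the unique minimizer of $\langle\mathbf f,\cdot\rangle$ on this section of $\mathcal K$, and so it is a generator. Different chains give different generators.

Now let $\mathbf v'\ne\mathbf v$ be a generator. The constraints that are tight at $\mathbf v'$ determine its ray, so one of them is not tight at $\mathbf v$. That constraint vector has entries in $\{0,\pm1\}$, and its value at $\mathbf v$ is at least $1/(2k)$. Therefore $\|\mathbf v'-\mathbf v\|_1\ge1/(2k)$, and (12) gives $\langle\mathbf f,\mathbf v'\rangle\ge1/(2n^3)$.

Put $\rho=1/(8n^4)$ and
$$\mathbf y^\circ=s(\mathbf 1-2\mathbf e_o)+\mathbf f/(2n)-\rho\mathbf 1 .$$
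Then $\langle\mathbf v,\mathbf y^\circ\rangle=-\rho$, while $\langle\mathbf v',\mathbf y^\circ\rangle\ge\rho$ for every other generator.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf v$ and $J(\mathbf v)$, of dimension $p\le\min(r,n)$. Generators have $\mathcal L_2$-norm at most one. Hence the event of $\mathbf v$ in (10) occurs whenever $\|\Pi(\mathbf y-\mathbf y^\circ)\|_2<\rho$. This ball contains a cube of side $2\rho/\sqrt p$, and on it $\|\Pi\mathbf z\|_2\le2s+2$. Its probability is at least
$$\Big(\frac{2\rho}{\sqrt{2\pi p}}\Big)^pe^{-2(s+1)^2}\ge(16n^5)^{-r}e^{-2(s+1)^2}.$$
Summing over the chains completes the proof. ∎

**Example 8.** Let $H$ be the Hamming matrix whose $n=2^m-1$ columns are all nonzero binary vectors, with $m\ge5$. Here $\kappa<3$. Up to column order, $m=5,6$ give the BCH[31,26,3] and BCH[63,57,3] matrices of [1].

Take $o$ to be the column $(1,0,\dots,0)^T$, and let $k=\lceil m/2\rceil$. Choose $k$ columns whose first row is all ones and whose next $k-1$ rows are the edges of a path. In each remaining row choose any even-weight pattern. Every choice gives a different chain, so
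$$L\ge2^{(k-1)(m-k)}\ge2^{m(m-2)/4}.$$

Fix $r$ and a target error probability $P_0\in(0,1)$. By Theorem 7, a sequential bound of order $r$ reaches $P_0$ only if $s^2\ge(1-o(1))m^2\ln2/8$. By (2) and (4), the decoder reaches $P_0$ by $s^2=2\ln(n/P_0)$. The gap is thus at least $10\log_{10}(m/16)-o(1)$ dB as $m\to\infty$.

**Example 9.** A specially constructed family has a larger gap. Let $n=4k$ and $m=k\ge3$. Divide the positions into $o$, pairs $C_1,\dots,C_k$, and $2k-1$ further positions.

Among the first $2k+1$ positions, one row contains all of them, and the other rows contain exactly the sets $C_i\cup C_{i+1}$, $i<k$. Give each row at least $k$ ones among the further positions. Then $\kappa<4$, and choosing one position from each pair gives $2^{n/4}$ chains. For fixed $r$ and $P_0$, the same comparison gives a gap of at least $10\log_{10}(n/\ln n)-O(1)$ dB.

## V. The Witness Tree Bound

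Instead of adding up error events, we remove from the signal space regions in which a witness certifies success. The remaining region is kept as a disjoint union of *boxes* $\mathcal R=\prod_j[l_j,u_j)$, with infinite endpoints allowed. For a vector $\boldsymbol\lambda$, the boxes
$$\mathcal R^{(j)}=\{\mathbf y\in\mathcal R:\ y_i\ge\lambda_i\text{ for }i<j,\ \ y_j<\lambda_j\},\qquad j=1,\dots,n,$$
partition $\mathcal R\setminus\{\mathbf y\ge\boldsymbol\lambda\}$.

**Definition 10.** The nodes of a *witness tree* are pairs $(\mathcal R,\mathbf x)$, and its root is $(\mathbb R^n,\mathbf 0)$. The witness of a node is $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf x)$. To *split* a node is to give it the children $(\mathcal R^{(j)},\mathbf x+\mathbf e_j)$ for all nonempty $\mathcal R^{(j)}$.

In the *plain tree*, nodes of depth $\ell$ are terminal and all other nodes are split.

In the *pruned tree with limit $D$*, a node is terminal if it has depth $\ell$ or if $D$ of its ancestors were split. At any other node put
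$$p_j=\Pr\{y_j<\lambda_j+\delta\mid\mathcal R\},\qquad V=\sum_jp_j,\qquad\tau=e^{\delta^2/4},$$
and use the first applicable rule:

1. If some $p_j\ge1/2$, take the least such $j$ and create the single child $(\mathcal R,\mathbf x+\mathbf e_j)$.
2. If $V>\tau$, create the single child $(\mathcal R,\mathbf x+\mathbf p/V)$.
3. Otherwise, split the node.

For either tree, the *Witness Tree Bound* is
$$B=\sum_{(\mathcal R,\mathbf x)\text{ terminal}}\ \prod_{j=1}^n\big[Q(l_j-s)-Q(u_j-s)\big].\tag{13}$$

The terminal boxes are disjoint, and every removed point dominates a vector of $\Lambda\subseteq\mathcal K^*$. Hence, for all parameter values,
$$P(s)\le B\le1.\tag{14}$$

Rules 1 and 2 advance the search without branching. Rule 3 branches only when most of the probability of the box will be removed. The next theorem quantifies the cost of these choices.

**Theorem 11.** *The plain tree satisfies*
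$$B\le\frac{P(s-\delta)}{1-\eta/2}.\tag{15}$$
*If $\delta\le W/2$ and $\tau\ge20\ell^2/\eta$, the pruned tree satisfies*
$$B\le\frac{P(s-3\delta)}{(1-\eta/2)^2}+\tau^{-D}.\tag{16}$$

*Proof.* Each edge adds a probability vector $\mathbf q$ to $\mathbf x$, so Theorem 4 applies to every path of length $\ell$. At a split, (9) shows that the child box $\mathcal R^{(j)}$ is disjoint from $X_\Delta(\boldsymbol\lambda,\mathbf e_j)$ whenever $\Delta\ge\delta$. Every terminal box of the plain tree therefore lies in $F_\delta$. Theorem 3 gives (15).

For the pruned tree take $\Delta=3\delta$, and write $X=X_{3\delta}(\boldsymbol\lambda,\mathbf q)$ for the event of an edge. Conditionally on a box, the coordinates are independent Gaussians conditioned on intervals. We examine the three rules.

*Rule 1.* By (9) and the first line of (6),
$$\Pr\{X\mid\mathcal R\}\le\Pr\{y_j\ge\lambda_j+2\delta\mid\mathcal R\}\le\tau^{-2}\le\frac\eta{e\ell}.$$

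*Rule 2.* Let $I_j$ be the indicator of $y_j<\lambda_j+\delta$, and put $g_j(\boldsymbol\mu)=\lambda_j-\mu_j-2\delta$. Suppose that $X$ occurs, with $\boldsymbol\mu$ as in Definition 2. If $I_j=1$, then $\mu_j\le y_j-3\delta<\lambda_j-2\delta$. Thus $\sum_jI_jg_j(\boldsymbol\mu)\ge0$. Also, since $\mathbf q=\mathbf p/V$,
$$\sum_jp_jg_j(\boldsymbol\mu)=V\big(\langle\mathbf q,\boldsymbol\lambda-\boldsymbol\mu\rangle-2\delta\big)\le-\delta V .$$
Consequently $\sum_j(I_j-p_j)g_j(\boldsymbol\mu)\ge\delta V$. The left side is affine in $\boldsymbol\mu$, so the same inequality holds for some $\mathbf a\in\mathcal A$.

For fixed $\mathbf a$ and conditionally on $\mathcal R$, the summands are independent and centered. They are bounded by $2W+2\delta\le3W$ and have total variance at most $9W^2V$. Bernstein's inequality and a union bound over $\mathcal A$ give
$$\Pr\{X\mid\mathcal R\}\le N\exp\Big(-\frac{\delta^2V}{19W^2}\Big)\le N^{1-2\ell/\eta}\le e^{-\ell/\eta}\le\frac\eta{e\ell}.$$
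The second step uses $\delta^2/W^2\ge2\ln N/\ell$ and $V>20\ell^2/\eta$.

*Rule 3.* Here all $p_j<1/2$ and $V\le\tau$. The second line of (6) gives
$$\sum_j\Pr\{y_j<\lambda_j\mid\mathcal R\}\le e^{-\delta^2/2}V\le1/\tau.\tag{17}$$
Each split therefore keeps at most a fraction $1/\tau$ of the probability of its box. The terminal nodes with $D$ split ancestors contribute at most $\tau^{-D}$ to $B$.

It remains to treat the terminal nodes of depth $\ell$. The estimates for Rules 1 and 2 were made in a larger box, so we must check that later splits preserve them.

Consider a split of $\mathcal R$, and put $\mathcal R'=\{\mathbf y\in\mathcal R:y_i\ge\lambda_i\text{ for }i<j\}$. By (17), $\Pr\{\mathcal R'\mid\mathcal R\}\ge1-1/\tau$. The child $\mathcal R^{(j)}$ is obtained from the box $\mathcal R'$ by conditioning on a decreasing event. For every increasing event $X$, Harris' inequality therefore gives
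$$\Pr\{X\mid\mathcal R^{(j)}\}\le\Pr\{X\mid\mathcal R'\}\le\frac{\Pr\{X\mid\mathcal R\}}{1-1/\tau}.$$
Along a path these factors multiply to at most $(1-1/\tau)^{-\ell}\le20/19$.

Let $\mathcal R$ now be a terminal box of depth $\ell$. The events of the split edges on its path are disjoint from $\mathcal R$. Theorem 4 and the estimates above yield
$$\Pr\{F_{3\delta}^{\,c}\mid\mathcal R\}\le\ell\cdot\frac\eta{e\ell}\cdot\frac{20}{19}<\frac\eta2 .$$
These boxes are disjoint, so their total probability is at most $\Pr\{F_{3\delta}\}/(1-\eta/2)$. Theorem 3 now gives (16). ∎

We count an arithmetic operation, a comparison, or an evaluation of an elementary function or of $Q$ as one operation. Once the products $\langle\mathbf h_c,\mathbf x\rangle$ are known, each weight in (8) takes $O(1)$ operations, and the sum can be formed row by row. A node thus costs $O(mn)$ operations. A tree with at most $D$ splits per path has at most $n^D$ nodes at each depth, and costs
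$$O(\ell\,m\,n^{D+1})\tag{18}$$
operations. For the plain tree, $D=\ell$.

We can now state the main theorem.

**Theorem 12.** *Let $H$ be an $m\times n$ parity-check matrix with row weights at least three. Let $s>0$ and $0<\varepsilon\le1/2$.*

*(i) There is an explicit witness tree for which*
$$P(s)\le B\le(1+\varepsilon)P(s).\tag{19}$$
*It takes $O(\ell mn^{\ell+1})$ operations, where*
$$\ell\le\big\lceil8\varepsilon^{-2}b^8\ln(mn+1)\big\rceil,\qquad b=1+(1+\kappa)s+\sqrt{24\kappa\ln(4m/\varepsilon)} .$$

*(ii) If $\kappa\le\kappa_0$ and $m\le n^2$, there is an explicit witness tree for which*
$$P(s)\le B\le(1+\varepsilon)P((1-\varepsilon)s).\tag{20}$$
*It takes at most $C(\kappa_0,\varepsilon)\,n^{36(1+\kappa_0)^2/\varepsilon^2+6}$ operations, where $C(\kappa_0,\varepsilon)$ does not depend on $H$ or $s$.*

*Proof.* The lower inequalities are (14). Throughout, take $\eta=\varepsilon/2$.

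*(i)* Use the plain tree with $\delta=\eta/b^3$. Since $\kappa\le n$, we have $W\le\kappa s+\sqrt{2\kappa\ln(1/\eta)}\le b$. This gives the stated bound on $\ell$.

Put $S=2\kappa\ln(2m/\eta)$, so that $b=1+(1+\kappa)s+\sqrt{12S}$. If $nQ(s)>S$, then (3) gives $P(s)\ge1-\eta$, and (19) follows from $B\le1$.

Suppose that $nQ(s)\le S$. By Ehrhard's inequality, the nondecreasing function
$$\psi(t)=\Phi^{-1}(1-P(t))$$
is concave. By (2), $\psi(s)\le(1+\kappa)s$.

Put $s_0=s-1/(1+s)\ge-1$. By (5), $Q(s_0)\le eQ(s)$. For $t\ge-1$ we have $-\ln\Phi(t)\le2.2\,Q(t)$, because $-\ln(1-q)/q$ is increasing and is below $2.2$ at $q=Q(-1)$. Thus (2) gives
$$1-P(s_0)\ge\Phi(s_0)^n\ge e^{-6S}.$$
By (4), $\psi(s_0)\ge-\sqrt{12S}$. Since $\delta\le s-s_0$, concavity gives
$$\psi(s)-\psi(s-\delta)\le\delta(1+s)\big(\psi(s)-\psi(s_0)\big)\le\delta b^2 .$$
Applying (5) to $P=Q\circ\psi$, we obtain
$$\ln\frac{P(s-\delta)}{P(s)}\le\big(1+(1+\kappa)s\big)\delta b^2\le\eta .$$
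Now (15) gives $B\le e^\eta P(s)/(1-\eta/2)\le(1+2\eta)P(s)$, since $\eta\le1/4$.

*(ii)* Put $\ell_n=\lceil72\kappa_0^2\varepsilon^{-2}\ln(n^3+1)\rceil$. Choose $n_0=n_0(\kappa_0,\varepsilon)$ so that, for all $n\ge n_0$,
$$2n^2e^{-\sqrt n/(2e^2\kappa_0)}\le\eta,\qquad\frac{2\ln(1/\eta)}n\le\frac{\ln n}2,\qquad n^{\varepsilon^2/72}\ge\frac{20\ell_n^2}\eta.\tag{21}$$
There are three cases.

First, let $n\ge n_0$ and $s^2\le\frac12\ln n$. By (4), $Q(s)\ge e^{-2}n^{-1/2}$. Then (3) and (21) give $P(s)\ge1-\eta$. The pruned tree with $D=0$ has $B=1$ and satisfies (20).

Second, let $n\ge n_0$ and $s^2>\frac12\ln n$. Use the pruned tree with
$$\delta=\varepsilon s/3,\qquad D=1+\big\lceil36(1+\kappa_0)^2/\varepsilon^2\big\rceil .$$
By (21), $U\le2s$, so $\ell\le\ell_n$. Also $\tau\ge n^{\varepsilon^2/72}\ge20\ell^2/\eta$ and $\delta\le W/2$. Hence (16) applies. By (2) and (4), its last term satisfies
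$$\tau^{-D}\le\frac\eta{20}\,e^{-(1+\kappa_0)^2s^2}\le\frac{e^2\eta}{20}P(s).$$
Therefore
$$B\le\Big[(1-\eta/2)^{-2}+\frac{e^2\eta}{20}\Big]P((1-\varepsilon)s)\le(1+2\eta)P((1-\varepsilon)s).$$
The operation count follows from (18), $m\le n^2$ and $\ell\le\ell_n$.

Finally, let $n<n_0$. If $s\le1$, use part (i). If $s>1$, use the plain tree with $\delta=\varepsilon s$ and apply (15). In both cases (20) holds, and $\ell$ is bounded in terms of $\kappa_0$ and $\varepsilon$. The cost is absorbed in $C(\kappa_0,\varepsilon)$. ∎

## VI. Results and Discussion

We first compare tightness. By (11) and (19), for every matrix with row weights at least three and every SNR,
$$P(s)\le B<\text{ILP-UB}(s)$$
once $\varepsilon$ is small enough. The same holds with the ILP-UB replaced by any other upper bound that is not exact.

For bounded $\kappa$, fixed $\varepsilon$, $m\le n^2$ and $s^2=O(\log n)$, the bound (19) takes $\exp(O(\log^6n))$ operations. By (2), this range contains all SNRs at which the error probability is at least a fixed negative power of $n$.

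The polynomial-time bound (20) covers all SNRs. Suppose that the decoder attains error probability $P_0$ at some SNR. Then the WTB certifies $(1+\varepsilon)P_0$ at an SNR higher by $-20\log_{10}(1-\varepsilon)$ dB. Read in reverse, (20) also gives the lower bound $P((1-\varepsilon)s)\ge B/(1+\varepsilon)$.

The table compares the bounds as $n\to\infty$, for fixed $\varepsilon$ and a fixed target error probability.

| | Operations | Gap to the decoder |
|---|---|---|
| ILP-UB, Hamming codes | $n^{\Omega(\log n)}$ | at least $10\log_{10}\ln n-O(1)$ dB |
| ILP-UB, Example 9 | $2^{\Omega(n)}$ | at least $10\log_{10}(n/\ln n)-O(1)$ dB |
| WTB, bounded $\kappa$ and $m\le n^2$ | polynomial in $n$ | $O(\varepsilon)$ dB and a factor $1+\varepsilon$ |

The gaps in the first two rows hold for sequential bounds of every fixed order. In particular, the cherry tree refinement suggested in [1] does not remove them.

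The guarantees have limits. The exponent in Theorem 12(ii) is large, and we make no numerical claim for short codes. For low-density matrices, $\kappa$ grows with $n$, so part (i) applies but gives no efficient algorithm. The polynomial-time version may also exceed the ILP-UB where the latter is already nearly exact, although only within the tolerance in (20).

## VII. Conclusions

We bounded the LP decoding error probability over the AWGN channel by a tree of dual witnesses that uses no cone generators. For row weights at least three, the bound can be made arbitrarily tight, and so strictly smaller than the ILP-UB. For dense matrices with at most $n^2$ rows, any fixed accuracy in dB, together with a factor $1+\varepsilon$ in probability, is attained in polynomially many operations. Sequential bounds of fixed order cannot give such a guarantee, even for Hamming codes. It remains open whether the relative accuracy in (19) can be attained in polynomial time for dense matrices, and whether (20) has a polynomial-time counterpart for sparse ones.

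## References

[1] O. Gidon and Y. Be'ery, "On pseudocodewords and improved union bound of linear programming decoding of HDPC codes," arXiv:1203.1850, 2012.

[2] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, pp. 954–972, 2005.

[3] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.

[4] A. Lifshitz and Y. Be'ery, "On pseudocodewords and decision regions of linear programming decoding of HDPC codes," arXiv:1105.2631, 2011.

[5] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, pp. 597–603, 1976.

[6] J. Bukszár and A. Prékopa, "Probability bounds with cherry trees," *Math. Oper. Res.*, vol. 26, no. 1, 2001.

[7] A. B. Owen, Y. Maximov, and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electron. J. Stat.*, vol. 13, 2019.

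[8] R. Meka, "A polynomial time approximation scheme for computing the supremum of Gaussian processes," *Ann. Appl. Probab.*, vol. 25, pp. 465–476, 2015.

[9] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] R. Koetter and P. O. Vontobel, "On the block error probability of LP decoding of LDPC codes," arXiv:cs/0602086, 2006.

[11] N. Halabi and G. Even, "LP decoding of regular LDPC codes in memoryless channels," arXiv:1002.3117, 2010.

[12] P. Doulliez and E. Jamoulle, "Transportation networks with random arc capacities," *RAIRO*, vol. 6, no. V3, pp. 45–59, 1972.

[13] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[14] L. Bazzi and I. Abou-Faycal, "LP decoding excess over symmetric channels," arXiv:1507.03395, 2015.

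[15] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554, 2014.

[16] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[17] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," arXiv:cs/0602087, 2006.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.
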